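# Column subset selection for Jensen-Shannon distances between single cells

Claude

*Autonomous unpublished manuscript*

## Summary

Column subset selection reduces a rank-$k$ expression matrix to $O(k)$ reweighted genes while preserving Euclidean distances. Whether two cells can be told apart from their sequencing reads, however, is governed by their Jensen-Shannon (JS) divergence. We determine how many genes are needed to preserve all JS divergences that can be resolved with $N$ reads per cell. For every rank $k\ge4$, the worst-case answer is $\min\{kN,\,k^2\sqrt N\}$ up to logarithmic factors, regardless of the numbers of cells and genes. For rank three it is $N^{1/3}$. A targeted assay of this size retains nearly all the mutual information about every latent variable, including cluster labels and pseudotime. A substantially smaller assay can fail to separate cells that the full transcriptome separates, whatever classifier is used. We also determine the rate at which genes can be exchanged for sequencing depth.

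*Key words:* Column subset selection; Gene panels; Jensen-Shannon divergence; Mutual information; scRNA-Seq.

## 1. Introduction

Single-cell RNA sequencing (scRNA-Seq) spreads a limited number of reads over a very large number of features. Most analyses keep a subset of these features, and targeted assays measure only a subset (Missarova *et al.*, 2021). McCurdy, Ntranos and Pachter (2017) asked whether this reduction can be made with little cost to clustering and classification. They studied the deterministic column subset selection (DCSS) method of Papailiopoulos, Kyrillidis and Boutsidis (2014), and proved that it preserves Euclidean geometry on the leading rank-$k$ subspace. Their clustering workflow, taken from Ntranos *et al.* (2016), renormalizes the selected counts and compares cells by JS distance, to which the spectral bound does not apply. The distinction matters for error rates, because the number of reads needed to distinguish two profiles is proportional to the reciprocal of their JS divergence.

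We use the following notation. A *profile* is a probability vector on $d$ genes. A *family of rank $k$* is a compact convex set $K$ of profiles whose linear span $E$ has dimension $k$. The main example is the convex hull of the normalized rows of a non-negative rank-$k$ matrix of cells by genes. The JS divergence, whose square root is the JS distance, is

$$\mathrm{JS}(p,q)=\sum_{g=1}^d\phi(p_g,q_g),\qquad \phi(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}. \tag{1.1}$$

A *panel* is a weight vector $w\in\mathbb R_+^d$, and its *size* is its number of non-zero entries. It turns $p$ into the renormalized profile $p^w$ with entries $w_gp_g/\langle w,p\rangle$. The weights may be viewed as column scalings or as the relative capture efficiencies of an assay. Thresholding methods such as DCSS use weights in $\{0,1\}$. We call $w$ an *$(N,\epsilon)$-panel* for $K$ if, for all $p,q\in K$,

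$$\langle w,p\rangle=1,\qquad \big|\mathrm{JS}(p^w,q^w)-\mathrm{JS}(p,q)\big|\le\epsilon\left(\mathrm{JS}(p,q)+\frac1N\right). \tag{1.2}$$

This is a relative error guarantee for every pair that $N$ reads can resolve.

For Euclidean distances, $O(k/\epsilon^2)$ reweighted columns suffice (Batson, Spielman and Srivastava, 2012). Bounds nearly linear in $k$ also hold for $\ell_1$ distances (Bourgain, Lindenstrauss and Milman, 1989), for sums of norms, and for many losses of a single linear form (Jambulapati *et al.*, 2023, 2024). These results do not cover $\phi$, which depends on the baseline expression as well as on the difference between two cells. For the related Poisson regression loss, Lie and Munteanu (2024) show that small subsets with purely relative error need not exist.

Other results apply directly to information measures. Since $\sqrt\phi$ embeds in Hilbert space (Fuglede and Topsøe, 2004), the theorem of de Carli Silva, Harvey and Sato (2016) yields $O(n/\epsilon^2)$ genes for $n$ given cells, with no benefit from low rank. The embeddings of Abdullah *et al.* (2016) have small dimension but use every gene. Pooling the outputs of a channel with $k$ inputs, with additive information loss $1/N$, takes on the order of $N^{(k-1)/2}$ pools in the worst case (Tal, 2017; Kartowsky and Tal, 2019).

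This note gives upper and lower bounds for Eqn. 1.2 that match up to logarithmic factors. Unlike the answer for norms, the answer here is polynomial in the depth and, at high depth, quadratic in the rank. We then show that preserving JS divergences on a convex family preserves the information about any latent variable. The lower bound holds for every choice of weights and every downstream classifier.

## 2. Methods

Throughout, $C$ and $c$ denote positive absolute constants, $N\ge1$ and $0<\epsilon\le1/10$. We write

$$M(k,N)=\min\{kN,\ k^2\sqrt N\}.$$

The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(2kN/\epsilon)$.

### 2.1 *The selection algorithm*

Let $\xi$ be a random vector in $E$ with density proportional to $\exp(-\|\xi\|_1)$. Following Jambulapati *et al.* (2023), we give gene $g$ the score

$$\tau_g=\mathbb E|\xi_g|. \tag{2.3}$$

Like leverage scores, these scores depend only on $E$. They sum to $k$, because $\|\xi\|_1$ has a Gamma distribution with shape $k$. Genes with score zero vanish on $K$ and are discarded.

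**Algorithm 1.**

1. *Choose a sample size $m$ and a probability vector $\pi$ with $\pi_g\ge\tau_g/(2k)$ for all $g$.*
2. *Draw $m$ genes independently from $\pi$. Each draw of gene $g$ adds $1/(m\pi_g)$ to its weight $\hat w_g$.*
3. *By linear programming, find $h$ of least $\|h\|_\infty$ such that $\sum_g\hat w_g(1+h_g)f_g=\sum_gf_g$ for all $f\in E$.*
4. *Return the weights $w_g=\hat w_g(1+h_g)$.*

A small example shows why a Euclidean guarantee is insufficient. Consider the two cells

$$p=(0.5,\ 0.5,\ 0),\qquad q=(0.501,\ 0.4989,\ 0.0001).$$

The third gene has rank-2 leverage score below $0.005$, so DCSS with tolerance $0.01$ discards it. Yet this gene carries about 98% of $\mathrm{JS}(p,q)$. A small change counts linearly in a silent gene, and only quadratically in an expressed one.

### 2.2 *New bounds for JS divergences*

Let $m(k,N,\epsilon)$ be the least size such that every family of rank at most $k$, on any number of genes, has an $(N,\epsilon)$-panel of at most that size.

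**Theorem 2.1** For every $k\ge1$,

$$m(k,N,\epsilon)\le C\epsilon^{-2}M(k,N)\log^3(2kN/\epsilon), \tag{2.4}$$

and Algorithm 1 attains this bound with probability at least $2/3$. Conversely,

$$m(k,N,\epsilon)\ge c\,M(k,N)\qquad\text{for }k\ge5, \tag{2.5}$$

$$m(k,N,\epsilon)\ge c\,\epsilon^{-2}M(k,N)\qquad\text{for }k\ge\epsilon^{-2}. \tag{2.6}$$

The three bounds are proved in Secs. 5.2, 5.3 and 5.4. The next theorem, proved in Sec. 5.5, covers the remaining ranks. It also covers *mixtures of $k$ programs*, meaning families contained in the convex hull of $k$ profiles, as in topic models.

**Theorem 2.2** Fix $\epsilon$, and let $N\ge2$.

(a) $m(2,N,\epsilon)=\tilde O(1)$, $\ m(3,N,\epsilon)=\tilde\Theta(N^{1/3})$ and $m(4,N,\epsilon)=\tilde\Theta(N^{1/2})$.

(b) Every mixture of $k$ programs has an $(N,\epsilon)$-panel of size $\tilde O\big(k^3(2+\log_2N)^{k-1}\big)$. If $k\ge\log_2N$, some mixture of $k$ programs requires size $c\,M(k/\log_2N,\,N)$.

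Thus a non-negative factorization with a fixed number of programs makes the dependence on depth polylogarithmic. With $\log_2N$ or more programs, it gains only logarithmic factors in the worst case.

## 3. Results

We apply these bounds in two statistical settings. In both, a *full read* from a cell with profile $p$ is a gene drawn from $p$. A *panel read* is a gene drawn from $p^w$, as in a targeted assay. Reads are independent given the profiles.

### 3.1 *Clustering and trajectory inference*

Let $P_1,\dots,P_n\in K$ be the random profiles of $n$ cells, and let $U$ be any latent variable. For instance, $U$ may record all cluster labels, or all branch assignments and pseudotimes. The joint law of $(U,P_1,\dots,P_n)$ is arbitrary, and the reads depend on $U$ only through the profiles.

Let $Y$ consist of $N$ full reads per cell, and $Y_w$ of $N$ panel reads per cell. A superscript minus means that each read is erased independently with probability $\epsilon$.

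**Theorem 3.1** Let $K$ have rank $k$, put $J=\lceil\log_2(ekN/\epsilon)\rceil$, and let $w$ be any $(NJ,\epsilon)$-panel for $K$. For every $n$ and every joint law,

$$I(U;Y_w)\ge I(U;Y^-)-2\epsilon n,\qquad I(U;Y)\ge I(U;Y_w^-)-2\epsilon n. \tag{3.7}$$

By Bound 2.4, such a panel exists with $\tilde O(\epsilon^{-2}M(k,N))$ genes, and it is chosen without reference to $U$. The panel and the whole transcriptome are equally informative, up to an $\epsilon$ fraction of the reads and $2\epsilon$ nats per cell. The proof is in Sec. 5.6.

### 3.2 *Classification and sequencing depth*

Suppose that the panel may be sequenced $D$ times more deeply than the whole transcriptome.

**Theorem 3.2** Let $D\ge1$.

(a) If $D\le N$, every family of rank $k$ has a panel of size $\tilde O(M(k,N/D))$ such that $\mathrm{JS}(p,q)\ge1/N$ implies $\mathrm{JS}(p^w,q^w)\ge1/(8DN)$.

(b) For $k\ge5$ there is a family $K$ of rank at most $k$ with the following property. Let $w$ be any panel of size at most $c\,M(k,N/D)$ with $\langle w,p\rangle>0$ on $K$. Then there are $p,q\in K$ and a set $Z$ of genes such that

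$$p(Z)=0,\qquad q(Z)\ge\frac1N,\qquad \mathrm{JS}(p^w,q^w)\le\frac1{DN}. \tag{3.8}$$

Part (a) is proved in Sec. 5.7 and part (b) in Sec. 5.3. Solving for $D$, the worst-case price of using $m$ genes is a depth factor of

$$\max\big\{1,\ \min\{kN/m,\ k^4N/m^2\}\big\},$$

up to logarithmic factors, once $m$ exceeds $k$ by a polylogarithmic factor.

To translate Eqn. 3.8 into error rates, let a fair coin $U$ choose between $p$ and $q$. With $tN$ full reads, checking for a read in $Z$ has error probability at most $e^{-t}/2$. The same number of panel reads carries at most $t/D$ nats about $U$, since the reads are independent given $U$. By Eqn. 5.11 below, every classifier based on them has error probability at least $(1-\sqrt{2t/D})/2$.

The same example shows that the panel size in Theorem 3.1 is nearly optimal. Take $D=10$, $n=1$ and $\epsilon\le1/100$. Under $q$, the data $Y^-$ meet $Z$ with probability above $0.6$, so $I(U;Y^-)\ge0.2$. But $I(U;Y_w)\le0.1$, which violates Bound 3.7.

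## 4. Discussion

Low rank does allow genes to be removed with little loss for clustering and classification, but the rank alone does not determine how many must remain. The obstruction comes from genes that are silent in particular cell states. Deeper sequencing makes more of these genes informative, and a rank-$k$ model can silence about $k$ of them at once, in independently chosen positions. This freedom produces the second factor of $k$ in Theorem 2.1.

The bounds are worst-case statements about expected profiles of exactly low rank. We have not tested the algorithm on data, and a particular tissue may need far fewer genes. The exact logarithmic factors remain open, as does the dependence on $\epsilon$ when $k<\epsilon^{-2}$.

## 5. Appendix

### 5.1 *Brief review of standard facts*

The function $\phi$ is homogeneous of degree one. Hence $\mathrm{JS}(p^w,q^w)=\sum_gw_g\phi(p_g,q_g)$ whenever $\langle w,p\rangle=\langle w,q\rangle=1$. Also, $\sqrt\phi$ is a metric on $\mathbb R_+$ (Endres and Schindelin, 2003).

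Put $s=(a+b)/2$ and $v=(a-b)/2$, with the convention $0/0=0$. The power series of $\phi/s$ in $v/s$ gives

$$\frac{v^2}{2s}\le\phi(a,b)\le\frac{v^2}{s}\le|v|. \tag{5.9}$$

We will also use

$$\phi(a,b)\le\frac{(a-b)^2}{a},\qquad\phi(0,b)=\frac{b\log2}{2}\ge\frac b3. \tag{5.10}$$

For profiles $p,q$ and $v=(p-q)/2$, Eqn. 5.9 and the Cauchy-Schwarz inequality give

$$\|v\|_1^2\le2\,\mathrm{JS}(p,q). \tag{5.11}$$

We need four further facts. See Ledoux and Talagrand (1991) for the second and third.

1. A log-concave real random variable $X$ satisfies $\mathbb P(|X|>u\,\mathbb E|X|)\le2e^{-cu}$ (Borell, 1974).
2. *Dudley's inequality.* Suppose $0\in T\subset\mathbb R^m$ and $T$ can be partitioned into $\mathcal N(t)$ sets of Euclidean diameter at most $t$. For independent uniform signs $\eta_i$, we have $\mathbb E\sup_{x\in T}|\sum_i\eta_ix_i|\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$.
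3. *Khintchine's inequality.* $\mathbb E|\sum_i\eta_ix_i|\ge c\|x\|_2$.
4. For $0<\delta\le1$, a planar convex body inside a disc of radius 2 contains a convex polygon with at most $C\delta^{-1/2}$ vertices at Hausdorff distance at most $\delta$ (Bronshtein and Ivanov, 1975).

### 5.2 *Proof of Bound 2.4*

Let $B=\{f\in E:\|f\|_1\le1\}$, and let $\pi$ be as in Algorithm 1. The first lemma uses the shifting argument of Jambulapati *et al.* (2023).

**Lemma 5.1** Every $f\in B$ satisfies $|f_g|\le e\tau_g$. Moreover, fix genes $g_1,\dots,g_m$, and put $\|f\|_X=\max_i|f_{g_i}|/\pi_{g_i}$ and $L=C\log(2m)$. A subset of $B$ whose pairwise $X$-distances exceed $t$ has at most $2\exp(Ck\log(1+L/t))$ elements.

*Proof.* Translation by $\lambda f$, with $f\in B$, changes the density of $\xi$ by a factor of at most $e^\lambda$. Since $\xi$ is symmetric, $|f_g|\le\mathbb E|\xi_g+f_g|\le e\tau_g$.

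By Fact 1 and a union bound, $\mathbb P(\|\xi\|_X\le kL)\ge1/2$. As $f$ ranges over the separated set, the sets $\lambda f+\{z:\|z\|_X\le\lambda t/2\}$ are disjoint. Each has probability at least $e^{-\lambda}\,\mathbb P(\|\xi\|_X\le\lambda t/2)$.

If $t\ge2L$, take $\lambda=2kL/t$. The separated set then has at most $2e^{2kL/t}$ elements. If $t<2L$, take $\lambda=k$. The density decreases along rays, so $\mathbb P(\|\xi\|_X\le kt/2)\ge\frac12(t/2L)^k$, and the set has at most $2(2eL/t)^k$ elements. Both estimates imply the claim. ∎

Call a non-negative function $\psi$, defined on a subset of $\mathbb R^2$ containing $0$, *admissible* if $\psi(0)=0$ and

$$\big|\sqrt{\psi(z)}-\sqrt{\psi(z')}\big|^2\le\|z-z'\|_1.$$

This is a two-variable relative of a condition in Jambulapati *et al.* (2024). For $f,f'\in B$, write $\Psi=\sum_g\psi(f_g,f'_g)$ and $\hat\Psi=\sum_g\hat w_g\psi(f_g,f'_g)$.

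**Lemma 5.2** Let $\psi$ be admissible and let $\Psi$ be defined on $\mathcal D\subset B\times B$. Suppose that, for some $S\in[1,\infty]$,

$$\psi(f_g,f'_g)\le S\pi_g(\Psi+1/N)\quad\text{for all }g\text{ and all }(f,f')\in\mathcal D. \tag{5.12}$$

Put $\ell=\log(2kNm)$. If $m\ge C\epsilon^{-2}k\min\{N,S\}\ell^3$, then with probability at least $0.9$ we have $|\hat\Psi-\Psi|\le\epsilon(\Psi+1/N)$ throughout $\mathcal D$.

Eqn. 5.12 is a sensitivity bound in the sense of Langberg and Schulman (2010). The proof treats sums of squares as in Guédon and Rudelson (2007).

*Proof.* Admissibility gives $\Psi\le2$. For $0\le j\le\lceil\log_2(2N)\rceil$, put $\rho_j^2=2^j/N$. Let $\mathcal H_j$ consist of zero and the functions $h(g)=\sqrt{\psi(f_g,f'_g)/\pi_g}$ for pairs in $\mathcal D$ with $\Psi\le\rho_j^2$. By Lemma 5.1 and Eqn. 5.12, these functions take values in $[0,a_j]$, where

$$a_j^2=\min\{4ek,\ 2S\rho_j^2\}.$$

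Fix the sample $g_1,\dots,g_m$. Partition $B$ into sets of $X$-diameter at most $t^2/2$. By admissibility, pairs of these sets partition $\mathcal H_j$ into sets of diameter at most $t$ in the maximum norm on the sample. By Lemma 5.1, the entropy integral in this norm is at most

$$\gamma_j=C\int_0^{a_j}\sqrt{1+k\log(1+4L/t^2)}\,dt.$$

The two bounds on $a_j$ give, respectively,

$$\gamma_j^2\le CkL\log^2(2k)\le Ck\ell^3,\qquad \gamma_j^2\le CkS\rho_j^2\,\ell. \tag{5.13}$$

On the sample, $\|h^2-h'^2\|_2\le2\|h-h'\|_\infty\sup_{\mathcal H_j}\|h\|_2$, and $\|h\|_2^2=m\hat\Psi$. Let $\Delta_j=\mathbb E\sup_{\mathcal H_j}|\hat\Psi-\Psi|$. Symmetrization, Fact 2 and Jensen's inequality give

$$\Delta_j\le C\gamma_jm^{-1/2}(\Delta_j+\rho_j^2)^{1/2}.$$

Therefore $\Delta_j/\rho_j^2\le C(x_j+x_j^2)$, where $x_j=\gamma_j/(\rho_j\sqrt m)$.

Sum the first estimate of Eqn. 5.13 as a geometric series, or the second over the $O(\ell)$ values of $j$. This gives

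$$\sum_jx_j\le C\sqrt{k\min\{N,S\}\ell^3/m}.$$

Every pair in $\mathcal D$ has a $j$ with $\Psi\le\rho_j^2\le2(\Psi+1/N)$. Hence

$$\mathbb E\sup_{\mathcal D}\frac{|\hat\Psi-\Psi|}{\Psi+1/N}\le2\sum_j\frac{\Delta_j}{\rho_j^2}\le\frac\epsilon{10},$$

and Markov's inequality finishes the proof. ∎

We apply Lemma 5.2 twice, with accuracy $\epsilon'=\epsilon/20$.

First take $\psi=\phi$ and $\mathcal D=K\times K$. Admissibility follows from the triangle inequality for $\sqrt\phi$ and from $\phi(a,b)\le|a-b|/2$. By Eqns. 5.9 and 5.11,

$$\phi(p_g,q_g)\le|v_g|\le e\tau_g\|v\|_1\le e\tau_g\sqrt{2\,\mathrm{JS}}\le e\tau_g\sqrt N\,(\mathrm{JS}+1/N). \tag{5.14}$$

So Eqn. 5.12 holds with $S=2ek\sqrt N$, and the sample size in Bound 2.4 is sufficient.

Next take $\psi(a,b)=\max\{a,0\}$, with $\mathcal D=B\times\{0\}$, depth $1$ and $S=\infty$. Applying the conclusion to $f$ and $-f$ gives, for all $f\in E$,

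$$\Big|\sum_g(1-\hat w_g)f_g\Big|\le4\epsilon'\|f\|_1,\qquad\sum_g\hat w_g|f_g|\ge(1-4\epsilon')\|f\|_1.$$

The functional $(\hat w_gf_g)_g\mapsto\sum_g(1-\hat w_g)f_g$ is therefore well defined on a subspace of $\ell_1^d$, and has norm at most $8\epsilon'$. By the Hahn-Banach theorem, Step 3 has a solution with $\|h\|_\infty\le8\epsilon'$.

The returned weights are non-negative and satisfy $\langle w,p\rangle=1$ on $K$. They differ from $\hat w$ by factors in $[1-8\epsilon',1+8\epsilon']$, so the total error is at most $10\epsilon'(\mathrm{JS}+1/N)$. ∎

### 5.3 *Proof of Theorem 3.2(b) and Bound 2.5*

**The family.** Let $\mathcal X$ and $\mathcal Y$ be finite sets. Each carries a symmetric kernel $\kappa$ with values in $[0,1]$ that vanishes exactly on the diagonal. Assume that

$$\frac1{|\mathcal Y|}\sum_{y'}\kappa(y,y')\ge\frac1{12},\qquad1+\frac1{|\mathcal Y|}\sum_{y'\ne y}\frac1{\kappa(y,y')}\le\Lambda\quad\text{for all }y\in\mathcal Y, \tag{5.15}$$

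and that the second inequality also holds for $\mathcal X$. Put $R=|\mathcal X||\mathcal Y|$. Let $a,b$ be positive integers, and suppose that

$$a\le|\mathcal X|,\qquad\Lambda R^2\le10^{-6}N/D. \tag{5.16}$$

The genes are the $d=abR$ tuples $g=(i,x,j,y)\in[a]\times\mathcal X\times[b]\times\mathcal Y$. Introduce a symbol $*$ with $\kappa(y,*)=1$, and put $\nu=6aR/N\le a$. For $i_0\in[a]$, $x_0\in\mathcal X$ and $y_1,\dots,y_b\in\mathcal Y\cup\{*\}$, define

$$f_g=a\,\mathbf 1[i=i_0]\,\kappa(x,x_0)+\kappa(y,y_j),\qquad f'_g=f_g+\nu\,\mathbf 1[i=i_0].$$

Both vectors have total mass at most $3d$. Let $p$ and $q$ be their normalizations, and let $K$ be the convex hull of all these profiles.

**Lemma 5.3** Every panel of size at most $d/200$ with $\langle w,\cdot\rangle>0$ on $K$ admits $p,q,Z$ satisfying Eqn. 3.8.

*Proof.* Draw $i_0,x_0$ and $y_1,\dots,y_b\in\mathcal Y$ independently and uniformly. If the gene $(i_0,x_0,j,y_j)$ is in the panel, replace $y_j$ by $*$. Otherwise put that gene in $Z$. The replacements can only increase $f$. Their expected number is at most $b/200$, so $|Z|\ge b/2$ with probability at least $0.99$.

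Put $W=\sum_gw_g$, and define

$$T=\langle w,f\rangle,\qquad Q=\sum_{g:\ i=i_0,\ w_g>0}\frac{w_g}{f_g}.$$

Before the replacements, $\sum_gw_g\kappa(y,y_j)$ lies in $[0,W]$ and has mean at least $W/12$. Hence $T\ge W/24$ with probability at least $1/24$.

To bound $\mathbb EQ$, fix a gene $g$ of the panel and condition on $i_0=i$, which has probability $1/a$.

- If $x_0\ne x$, then $f_g\ge a\kappa(x,x_0)$. This case contributes at most $\Lambda/a$ to the mean of $1/f_g$.
- The event $x_0=x$ has probability at most $1/a$. On it, $f_g=1$ if $y_j$ was drawn equal to $y$, and otherwise $f_g$ is at least the kernel between $y$ and the drawn value. This case also contributes at most $\Lambda/a$.

Thus $\mathbb EQ\le2\Lambda W/a^2$, and $Q\le200\Lambda W/a^2$ with probability at least $0.99$.

Since $1/24>0.02$, the three events hold together for some draw. For that draw, $p(Z)=0$ and $q(Z)\ge(b/2)\nu/(3d)=1/N$.

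The profiles $p^w$ and $q^w$ have the same support. Their likelihood ratio is $f'/f$ multiplied by the constant $T/\langle w,f'\rangle\le1$. By Eqn. 5.10, the JS divergence is at most the variance of this ratio under $p^w$. Therefore

$$\mathrm{JS}(p^w,q^w)\le\mathbb E_{p^w}\Big(\frac{f'}f-1\Big)^2=\frac{\nu^2Q}T\le4800\,\Lambda\,\frac{36R^2}{N^2}\le\frac1{DN}.\qquad∎$$

**The parameters.** Consider the equally spaced grid $\{0,\frac1{h-1},\dots,1\}^r$, with $h\ge2$ and $\kappa(y,y')=\|y-y'\|_2^2/r$. Each coordinate has variance at least $1/12$, which gives the first part of Eqn. 5.15. Summing over lattice shells gives the second part with

$$\Lambda\le Ch\ \ (r=1),\qquad\Lambda\le C\log h\ \ (r=2),\qquad\Lambda\le C\ \ (r=3). \tag{5.17}$$

The constants and the functions $\kappa(\cdot,y')$ span a space of dimension at most $r+2$. So if $\mathcal X$ and $\mathcal Y$ are such grids, $K$ has rank at most $(r+2)(a+b)$. We also allow $\mathcal X$ to be a single point. If $a=b=|\mathcal X|=1$, the rank is at most $r+2$.

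Take $r=3$, let $\Lambda$ be the constant in Eqn. 5.17, and put $R_0=10^{-3}\sqrt{N/(\Lambda D)}$. If $R_0<64$, then $M(k,N/D)\le Ck$. In that case the simplex on $k$ genes proves the claim, because $\langle w,\cdot\rangle>0$ forces all $k$ genes into the panel.

Otherwise, set

$$b=\max\{1,\lfloor k/10\rfloor\},\qquad a=\min\{b,\lfloor R_0/64\rfloor\}.$$

Let $|\mathcal X|$ be the least perfect cube that is at least $a$, and $|\mathcal Y|$ the greatest perfect cube that is at most $R_0/|\mathcal X|$. Then $|\mathcal Y|\ge8$ and $R_0/8\le R\le R_0$, so Eqn. 5.16 holds. The rank is at most $k$, and

$$d=abR\ge c\,k\min\{k,R_0\}R_0\ge c\,M(k,N/D).$$

Lemma 5.3 now proves Theorem 3.2(b).

For Bound 2.5, take $D=10$. By Eqn. 5.10, the pair in Eqn. 3.8 has $\mathrm{JS}(p,q)\ge1/(3N)$. An $(N,\epsilon)$-panel would give $\mathrm{JS}(p^w,q^w)\ge0.2/N$, which contradicts Eqn. 3.8. ∎

### 5.4 *Proof of Bound 2.6*

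We insert bipartite graphs on about $\epsilon^{-2}$ vertices into the preceding construction. Graphs of this size also appear in lower bounds for cut sketches (Andoni *et al.*, 2016).

By Bound 2.5, we may assume that $\epsilon$ is below any given constant. We may also assume that $N$ is at least any given constant $N_0$, because every $(N,\epsilon)$-panel satisfies Eqn. 1.2 with parameters $(N_0,N_0\epsilon)$. For small constants $c_1,c_2$, put

$$t=\lfloor c_1\epsilon^{-2}\rfloor,\qquad b=\lfloor k/(20t)\rfloor,\qquad R_0=\sqrt{c_2N},\qquad a=\min\{\lfloor k/20\rfloor,\lfloor R_0/64\rfloor\}.$$

Choose three-dimensional grids $\mathcal X,\mathcal Y$ as in Sec. 5.3, so that $R_0/8\le R\le R_0$. Put $\nu=aR/N$, which is at most $R^2/N\le c_2$.

**The family.** There are $d=abt^2R$ genes $(i,x,l,j,j',y)$, with $l\in[b]$ and $j,j'\in[t]$, and one extra gene. A *query* consists of $i_0,x_0,y_0$ and sets $F_l,F'_l\subset[t]$ for $l\in[b]$.

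Let $\bar\kappa\ge1/12$ be the mean of $\kappa(\cdot,y_0)$. Let $\alpha_{lj}(y)$ equal $\kappa(y,y_0)$ if $j\in F_l$, and $\bar\kappa$ otherwise. Define $\alpha'_{lj'}$ in the same way from $F'_l$. Set

$$f_g=a\,\mathbf 1[i=i_0]\,\kappa(x,x_0)+\alpha_{lj}(y)+\alpha'_{lj'}(y),\qquad f'_g=f_g+\nu\,\mathbf 1[i=i_0].$$

Let $p=f/(5d)$ and $q=f'/(5d)$, with the remaining mass placed on the extra gene. That mass is at least $1/5$ and does not depend on the sets. The convex hull of all these profiles has rank at most $5a+10bt+1\le k$.

**Each query has small error.** For $(x,y)\ne(x_0,y_0)$, put

$$\omega(x,y)=\frac1{a\kappa(x,x_0)+\kappa(y,y_0)},$$

and put $\omega(x_0,y_0)=0$. The mean of $\omega$ over either $(x,y)$ or $(x_0,y_0)$ is at most $2\Lambda/a$. By Eqn. 5.10, a gene with $i=i_0$ and $(x,y)\neq(x_0,y_0)$ has $\phi(f_g,f'_g)\le12\nu^2\omega(x,y)$. The extra gene contributes at most $\nu^2/a^2$ to the divergence. Hence

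$$\mathrm{JS}(p,q)\le\frac{bt^2\nu}{5d}+\frac{C\nu^2}{a^2}\le\frac CN.$$

Suppose that $w$ is an $(N,\epsilon)$-panel of size at most $d/2$. Then every query has error

$$\mathrm{Err}(F,F')=\sum_g(w_g-1)\phi(p_g,q_g),\qquad|\mathrm{Err}(F,F')|\le C\epsilon/N. \tag{5.18}$$

With empty sets we have $f_g\ge1/6$. So $\langle w,p\rangle=1$ implies that the $d$ ordinary genes have total weight at most $30d$.

**Some query has large error.** Fix $i_0,x_0,y_0$. Each term of Eqn. 5.18 depends on the sets only through the two bits $\mathbf 1[j\in F_l]$ and $\mathbf 1[j'\in F'_l]$. Thus

$$\mathrm{Err}(F,F')-\mathrm{Err}(F,\emptyset)-\mathrm{Err}(\emptyset,F')+\mathrm{Err}(\emptyset,\emptyset)=\sum_l\ \sum_{j\in F_l,\,j'\in F'_l}\Gamma^l_{jj'}, \tag{5.19}$$

where

$$\Gamma^l_{jj'}=\frac1{5d}\sum_{x,y}\big(w_{(i_0,x,l,j,j',y)}-1\big)\Delta(x,y)$$

and $\Delta(x,y)$ is the mixed second difference of $\phi(f_g,f'_g)$ in the two bits. By Eqn. 5.10,

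$$\Delta(x_0,y_0)\ge\nu/3-24\nu^2\ge\nu/4,\qquad|\Delta(x,y)|\le24\nu^2\omega(x,y)\ \text{ elsewhere}.$$

Choose $i_0,x_0,y_0$ uniformly. On average, at least half of the $bt^2$ genes $(i_0,x_0,l,j,j',y_0)$ have weight zero. Using the bounds on the total weight and on the mean of $\omega$, we obtain, for small $c_2$,

$$\mathbb E\sum_{l,j,j'}|\Gamma^l_{jj'}|\ge\frac1{5d}\left(\frac{bt^2\nu}8-24\nu^2\cdot31d\cdot\frac{2\Lambda}{a^2}\right)\ge\frac1{40N}-\frac{CR^2}{N^2}\ge\frac1{80N}.$$

Fix a choice that attains this bound. By Fact 3, for any $t\times t$ matrix $\Gamma$ there are sign vectors $\eta,\eta'$ with $\eta^T\Gamma\eta'\ge ct^{-1/2}\sum|\Gamma_{jj'}|$. The signs divide the matrix into four rectangles, and one of them has a sum at least a quarter as large in absolute value.

Choose such a rectangle for each $l$. Keep those whose sums have the sign with the larger total, and use empty sets for the other $l$. Eqn. 5.19 then has absolute value at least $c/(N\sqrt t)$. For small $c_1$, this contradicts Eqn. 5.18.

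Every $(N,\epsilon)$-panel therefore has more than $d/2$ genes, and

$$d=abt^2R\ge c\,kt\min\{k,\sqrt N\}\sqrt N\ge c\,\epsilon^{-2}M(k,N).\qquad∎$$

### 5.5 *Proof of Theorem 2.2*

**Lower bounds.** Use Lemma 5.3 with $D=10$ and $a=b=|\mathcal X|=1$. By Eqns. 5.16 and 5.17, a one-dimensional grid gives rank 3 and $d\ge cN^{1/3}$. A two-dimensional grid gives rank 4 and $d\ge c\sqrt{N/\log N}$.

For mixtures, take $\mathcal X$ and $\mathcal Y$ to be binary cubes with normalized Hamming distance. Then Eqn. 5.15 holds with $\Lambda=5$. Choose the parameters as in Sec. 5.3, using powers of two in place of perfect cubes, and take $b=\lfloor k/\log_2N\rfloor$.

Every $f$ and $f'$ is a non-negative combination of indicator vectors that fix either $i$ and one bit of $x$, or $j$ and one bit of $y$. There are at most $2b\log_2R\le k$ such vectors. So $K$ is a mixture of $k$ programs, and $d\ge c\,M(k/\log_2N,N)$.

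**Upper bounds.** The rank-4 bound follows from Bound 2.4. The others use the next lemma.

**Lemma 5.4** Let $\Sigma$ be the convex hull of profiles $p^{(1)},\dots,p^{(r)}$, and let $\dim E\le k$. There are $\sigma_g\ge0$ with $\sum_g\sigma_g\le4kr(2+\log_2N)^{r-1}$ such that

$$\frac{v_g^2}{s_g}\le\sigma_g\left(\sum_h\frac{v_h^2}{s_h}+\frac1N\right) \tag{5.20}$$

whenever $s\in\Sigma$, $v\in E$ and $|v|\le s$ coordinatewise.

*Proof.* Put $\mu_g=\max_jp^{(j)}_g$, so that $\sum_g\mu_g\le r$, and ignore genes with $\mu_g=0$. Classify the genes by the integers $\lfloor\log_2(1+Np_g^{(j)}/\mu_g)\rfloor$, $j\in[r]$. One of the ratios $p_g^{(j)}/\mu_g$ equals 1, so there are at most $r(2+\log_2N)^{r-1}$ classes. Two genes $g,h$ in the same class satisfy $s_h/\mu_h\le2s_g/\mu_g+1/N$.

Within each class, let $\lambda_g$ be the leverage score of $g$ for the quadratic form $\sum_hv_h^2/\mu_h$ on $E$. These scores sum to at most $k$ in each class, and $v_g^2/\mu_g\le\lambda_g\sum_hv_h^2/\mu_h$.

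If $s_g\le\mu_g/N$, then $v_g^2/s_g\le\mu_g/N$. Otherwise $s_h/\mu_h\le3s_g/\mu_g$ throughout the class of $g$, and so $v_g^2/s_g\le3\lambda_g\sum_hv_h^2/s_h$. Take $\sigma_g=\mu_g+3\lambda_g$. ∎

Suppose that Eqn. 5.20 holds for all $s\in K$. Take $\pi$ to be the average of $\tau/k$ and $\sigma/\|\sigma\|_1$. By Eqn. 5.9, the function $\phi$ satisfies Eqn. 5.12 with $S=4\|\sigma\|_1$. The proof in Sec. 5.2 then gives a panel of size $\tilde O(\epsilon^{-2}k\|\sigma\|_1)$. With $r=k$, this proves the bound for mixtures. It also covers rank 2, where $K$ is a segment.

For rank 3, $K$ is a planar convex body. By John's theorem, in suitable affine coordinates it lies between discs of radii 1 and 2 about some $z\in K$. Put $\delta=N^{-2/3}$. By Fact 4, a polygon inside $K$ with at most $C\delta^{-1/2}$ vertices contains $z+(K-z)/(1+\delta)$. Triangulate this polygon and apply Lemma 5.4 to each triangle $\Sigma$, obtaining scores $\sigma^\Sigma$.

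Given $s\in K$ and $v\in E$ with $|v|\le s$, put $s'=(s+\delta z)/(1+\delta)$ and $v'=v/(1+\delta)$. Then $s'$ lies in one of the triangles, $|v'|\le s'$, and $\sum_hv_h'^2/s'_h\le\sum_hv_h^2/s_h$. If $s_g\le\delta z_g$, then $v_g^2/s_g\le\delta z_g$. Otherwise $v_g^2/s_g\le4v_g'^2/s_g'$. Thus Eqn. 5.20 holds on $K$ with

$$\sigma_g=\delta Nz_g+4\sum_\Sigma\sigma_g^\Sigma,\qquad\|\sigma\|_1\le CN^{1/3}\log^2(2N).\qquad∎$$

### 5.6 *Proof of Theorem 3.1*

Let $H$ denote Shannon entropy. For a random profile $P\in K$ with mean $\bar p$, the information carried by one read is

$$\mathcal I(P)=H(\bar p)-\mathbb EH(P).$$

We first express it through JS divergences. Let $\bar P_j$ and $\bar P'_j$ be independent averages of $2^j$ independent copies of $P$. Both lie in $K$, by convexity. Since $\mathbb E\,\mathrm{JS}(\bar P_j,\bar P'_j)=\mathbb EH(\bar P_{j+1})-\mathbb EH(\bar P_j)$,

$$\mathcal I(P)=\sum_{j=0}^{J-1}\mathbb E\,\mathrm{JS}(\bar P_j,\bar P'_j)+\mathbb E\,\mathrm{KL}(\bar P_J\,\|\,\bar p). \tag{5.21}$$

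The Kullback-Leibler divergence is at most the $\chi^2$ divergence. Lemma 5.1 gives $P_g\le e\tau_g$, and hence $\mathrm{Var}(P_g)\le e\tau_g\bar p_g$. So the last term of Eqn. 5.21 lies between $0$ and

$$2^{-J}\sum_g\frac{\mathrm{Var}(P_g)}{\bar p_g}\le ek\,2^{-J}\le\frac\epsilon N.$$

Because $\langle w,p\rangle=1$, the map $p\mapsto p^w$ is linear on $K$, and its image has rank at most $k$. The same expansion and remainder bound therefore hold for $P^w$. Applying Eqn. 1.2 at depth $NJ$ to each of the $J$ terms gives

$$\mathcal I(P^w)\ge(1-\epsilon)\mathcal I(P)-\frac{2\epsilon}N,\qquad\mathcal I(P)\ge(1-\epsilon)\mathcal I(P^w)-\frac{2\epsilon}N. \tag{5.22}$$

We now pass from $Y^-$ to $Y_w$ one read at a time, as in the tensorization of the less-noisy order on channels (Polyanskiy and Wu, 2017). At a given step, a possibly erased full read $X^-$ of cell $i$ is replaced by a panel read $X_w$. Let $V$ collect all the other reads at that step, and put $P=\mathbb E[P_i\mid U,V]$, which lies in $K$.

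Given $(U,V)$, a full read of cell $i$ has law $P$. By linearity, a panel read has law $P^w$. Conditionally on each value of $V$, the informations of $X^-$ and $X_w$ about $U$ are therefore $(1-\epsilon)\mathcal I(P)$ and $\mathcal I(P^w)$. By the chain rule and Eqn. 5.22,

$$I(U;V,X_w)\ge I(U;V,X^-)-2\epsilon/N.$$

Summing over the $nN$ replacements proves the first half of Bound 3.7. The second half follows in the same way from the second half of Eqn. 5.22. ∎

### 5.7 *Proof of Theorem 3.2(a)*

For $s\in K$ and $v\in E$, define

$$G(s,v)=\sum_g\frac{v_g^2}{s_g+|v_g|},$$

and let $G_w$ be the corresponding weighted sum. The summand is 1-Lipschitz in each variable, so it is admissible. It is at most $|v_g|$, and the Cauchy-Schwarz inequality gives

$$\|v\|_1^2\le G(s,v)(1+\|v\|_1). \tag{5.23}$$

So the argument of Eqn. 5.14 applies to $G$ on $K\times B$.

Run Algorithm 1 at depth $N'=N/D$ with $\epsilon=1/10$, and apply Lemma 5.2 to $G$ as well. With positive probability we obtain a panel of size $\tilde O(M(k,N'))$ with $\langle w,\cdot\rangle=1$ on $K$ and

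$$|G_w-G|\le(G+1/N')/10\quad\text{on }K\times B.$$

Suppose that $\mathrm{JS}(p,q)\ge1/N$, and put $s=(p+q)/2$ and $v=(p-q)/2$. By Eqn. 5.9, $G(s,v)\ge1/(2N)$. Replacing $v$ by $Dv$ multiplies each summand of $G$ by a factor between $D$ and $D^2$. By continuity, some $t\in(0,D]$ satisfies $G(s,tv)=1/(2N')$.

Eqn. 5.23 shows that $tv\in B$, so $G_w(s,tv)\ge1/(4N')$. Finally,

$$\mathrm{JS}(p^w,q^w)\ge\frac{G_w(s,v)}2\ge\frac{G_w(s,Dv)}{2D^2}\ge\frac{G_w(s,tv)}{2D^2}\ge\frac1{8DN}.\qquad∎$$
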